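\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$ {\bf #1.}}

\begin{document}
\title{Boltzmann control hierarchy for dilute Brownian agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal government of $N$ Brownian agents on the torus $\T^d$, $d\ge2$, who revise their opinions in pairs when they first meet, in the Boltzmann--Grad scaling. The government steers the agents at a convex cost $\Psi$. At each meeting it can also prescribe the new opinions, up to noise, at a continuous nonnegative cost. We assume that $\Psi(u)/|u|^2$ has a limit $\beta\in[0,\infty]$, and that either the meeting cost is positive, or $d=2$ and $\beta>0$. For every time horizon we prove that the optimal value converges to that of a control problem for a Boltzmann equation. In this problem the collision frequency is an additional control, priced by $2\beta$ times a relative entropy. The optimum over all adapted strategies is reached asymptotically by pairing neighbors and adding the Bellman feedback of a two-agent problem to a one-agent feedback. For an opinion formation model with positive meeting cost and $\beta<\infty$, we show that every uniformly bounded steering, in particular every bounded mean field feedback, misses the optimum by a fixed amount.
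\end{abstract}

\section{Introduction}

A population that is too large to be followed individual by individual has to be governed through a reduced model. One such model is mean field optimal control. It is known to be the limit of the $N$-agent problem when all agents interact weakly with each other \cite{FS,Lacker}, and sharp rates are now available \cite{CJMS,Munoz}. A second one comes from the kinetic theory of opinion formation \cite{Toscani}: a control is designed for two agents and then inserted into a Boltzmann collision operator \cite{AHP,AFK}. A typical controlled interaction between opinions $w,w'\in[-1,1]$ reads
\begin{equation}\label{rule}
w^*=w+\vartheta P(w,w')(w'-w)+\vartheta U+\sqrt{2\vartheta}\,\xi ,
\end{equation}
where $P$ is the communication function, $U$ the control and $\xi$ a noise.

Albi, Choi, Fornasier and Kalise \cite{ACFK} arranged these models in a hierarchy, with binary controls at the bottom and the mean field optimal control at the top. They observed numerically that the feedback given by a two-agent Bellman equation is almost optimal, and asked for a justification. In these works both the controlled Boltzmann equation and the binary form of the control are postulated. This raises a more basic question. When agents really interact through rare encounters, and the government sees and steers all of them, is the optimal control problem described by a Boltzmann equation, and are binary controls enough?

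To answer it we give each agent a position $X_i\in\T^d$ and an opinion $W_i$ in a compact set $I$. The positions obey
\begin{equation}\label{sde}
dX_i=u_i\,dt+\sqrt2\,dB_i,\qquad i=1,\dots,N .
\end{equation}
Two agents are in \emph{contact} when $|X_i-X_j|\le\eps$, and they \emph{meet} at their first contact. We work in the Boltzmann--Grad scaling
\begin{equation}\label{BG}
2N\,{\rm cap}(\eps)\to\kappa\in(0,\infty),\qquad
{\rm cap}(\eps)=\begin{cases}(d-2)|\mathbb S^{d-1}|\eps^{d-2},&d\ge3,\\ 2\pi/\log(1/\eps),&d=2.\end{cases}
\end{equation}
When an agent of opinion $w$ meets one of opinion $w'$, the government chooses a target $v\in I$ for it and pays $q(w,w',v)$. The new opinion of the agent is then drawn from a given law $\Pi(v,\cdot)$. In \eqref{rule} the target is the right-hand side without the noise. With $\mu^N_t=\frac1N\sum_i\delta_{(X_i(t),W_i(t))}$, the cost is
\begin{equation}\label{JN}
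\J_N=\E\Big[\frac1N\sum_{i=1}^N\Big(\int_0^T\Psi(u_i)\,dt+\sum_{\text{meetings of }i}q\Big)+\Phi(\mu^N)\Big],
\end{equation}
where, for instance, $\Phi(\mu)=\frac12\int_0^T\!\int|w-w_d|^2d\mu_t\,dt$.

We show that the limit problem is constrained by the Boltzmann equation
\begin{equation}\label{boltz}
\begin{gathered}
\partial_t\mu+\nabla_x\cdot(f\mu)=\Delta_x\mu+\mathcal Q(\mu,\mu),\qquad
\langle\mathcal Q(\mu,\mu),\varphi\rangle=\int\big(\Pi\varphi(v)-\varphi(w)\big)\,dQ,\\
Q=\kappa\,\alpha(t,x,w,w')\,\pi(t,x,w,w';dv)\,\mu_{t,x}(dw)\,\mu_{t,x}(dw')\,dx\,dt .
\end{gathered}
\end{equation}
Here $f$ is a drift, and $\pi$ is the binary opinion control of the kinetic literature. There is also a third control, a symmetric factor $\alpha\ge0$ multiplying the collision frequency. With $H(\alpha)=\alpha\log\alpha-\alpha+1$ and $\beta=\lim_{|u|\to\infty}\Psi(u)/|u|^2$, the limit cost is
\begin{equation}\label{Jlim}
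\J_\beta=\int\Psi(f)\,d\mu_t\,dt+\int q\,dQ+2\beta\kappa\int H(\alpha)\,\mu_{t,x}(dw)\mu_{t,x}(dw')\,dx\,dt+\Phi(\mu),
\end{equation}
where $0\cdot\infty=0$.

Our main result is Theorem \ref{main}. It holds under assumptions (a)--(e) below; in particular $q$ is continuous, and either $\min q>0$, or $d=2$ and $\beta>0$. It states that $\inf\J_N\to\inf\J_\beta$ for every $T$, with no convexity of $\Phi$ and no smallness of the data. Thus the collision frequency can be changed for free if $\Psi$ is subquadratic, at an entropic price if $\Psi$ is quadratic, and not at all if $\Psi$ is superquadratic. The limit value is reached by an explicit algorithm, in which neighboring agents are paired and each pair uses a finite horizon Bellman feedback. Bounded steering always gives $\alpha\equiv1$. For the rule \eqref{rule}, with a positive meeting cost and $\beta<\infty$, it is strictly worse (Corollary \ref{gap}). In that case the two-agent Bellman feedback is an indispensable part of the top level of the hierarchy.

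Kinetic limits of uncontrolled Brownian particles, which coagulate or annihilate, are due to Lang and Nguyen \cite{LN}, Sznitman \cite{Sznitman}, and Hammond and Rezakhanlou \cite{HR}. The function $H$ appears in large deviations from Boltzmann equations \cite{Leonard,Rez,BGSS}. There, matching bounds were obtained only for restricted classes of paths, and they can fail in general \cite{Heydecker}. Problem \eqref{JN} is not a large deviation problem, since $\Psi$ is general and the opinion noise cannot be tilted. That a two-body problem fixes the effective coupling of a dilute system is familiar from the Bose gas \cite{LSY}. Mean field problems in which the interactions are controlled by assumption are studied in \cite{Djete}. We are not aware of an earlier derivation of \eqref{boltz}--\eqref{Jlim}. The main difficulty is that the government may create arbitrary correlations, so that molecular chaos has to be proved for every strategy of bounded energy.

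In Section \ref{sec2} we show that approximate solutions of \eqref{boltz} can be replaced by exact ones with regular controls. Section \ref{sec3} solves the two-agent problem and gives the algorithm. Section \ref{sec4} contains the molecular chaos estimates. In Section \ref{sec5} we pass to the limit and apply the result to opinion formation.

\section{Boltzmann optimal controls}\label{sec2}

\subsection{The finite and the limit problems}

We write $D=[0,T]\times\T^d$, $G_t$ for the heat kernel of $\Delta$ on a torus, and $\|\cdot\|$ for the total variation of a measure, summed over all its indices. The spatial marginal of $\mu$ is denoted by $\rho$. Measurable paths of probability measures on $\T^d\times I$ are compared by ${\bf d}_T(\mu,\mu')=\int_0^T{\bf d}(\mu_t,\mu'_t)\,dt$, where $\bf d$ is the bounded Lipschitz distance. Throughout the paper $d\ge2$, \eqref{BG} holds, and we assume:
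\begin{itemize}
\item[(a)] $I$ is a compact metric space, $\Pi$ is a Borel probability kernel on $I$, and $q:I^3\to[0,\infty)$ is continuous;
\item[(b)] $\Psi:\R^d\to[0,\infty)$ is convex, $\Psi(0)=0$, $\Psi(u)\to\infty$ as $|u|\to\infty$, and the limit $\beta\in[0,\infty]$ exists;
\item[(c)] the initial states are independent with a common law $\mu^0$, whose spatial marginal has a continuous positive density $\rho^0$;
\item[(d)] $\Phi$ is bounded and uniformly continuous for ${\bf d}_T$;
\item[(e)] either $\min q>0$, or $d=2$ and $\beta>0$.
\end{itemize}

\begin{defn}
A \emph{strategy} consists of a filtered probability space with independent Brownian motions $B_i$, progressively measurable controls $u_i$ that are integrable in time, and adapted targets and opinions. Given the history up to a meeting, including the two targets, each new opinion has law $\Pi(v,\cdot)$, where $v$ is its target. Simultaneous meetings are processed in lexicographic order. We denote by $V_N$ the infimum of $\J_N$ over all strategies.
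\end{defn}

\begin{defn}
A \emph{solution} of \eqref{boltz} is a path of probability measures $\mu_t=\mu_{t,x}(dw)\,dx$ together with Borel controls $(f,\alpha,\pi)$. We require that $\alpha\ge0$ is symmetric in $(w,w')$, that $\pi$ is a probability kernel, that $f\mu_t\,dt$ and $Q$ are finite measures, and that
\[
\int\varphi(0,\cdot)\,d\mu^0+\int(\partial_t\varphi+\Delta_x\varphi+f\cdot\nabla_x\varphi)\,d\mu_t\,dt+\int\big(\Pi\varphi(t,x,v)-\varphi(t,x,w)\big)\,dQ=0 .
\]
Here $\varphi$ is any product of a bounded Borel function of $w$ and a smooth function on $D$ vanishing near $t=T$. We denote by $V(\beta)$ the infimum of $\J_\beta$ over all solutions.
\end{defn}

In the rest of this section $\beta\in[0,\infty]$ is a free parameter. In particular $V(\infty)$ is the value of the problem with the same $\Psi$ and the constraint $\alpha\equiv1$.

For $0<h\le1$, an \emph{$h$-discretization} consists of a Borel partition of $I$ into \emph{classes} $I_1,\dots,I_L$ of diameter at most $h$, points $w_a\in I_a$, a finite set $\mathcal V\subset I$, and a Borel map $v\mapsto\hat v\in\mathcal V$ that fixes $\mathcal V$. With $q_{abv}=q(w_a,w_b,v)$ and $\Pi_{vc}=\Pi(v,I_c)$, we require
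\begin{equation}\label{disc}
|q(w,w',v)-q_{ab\hat v}|\le h\quad(w\in I_a,\ w'\in I_b),\qquad \sum_c|\Pi_{vc}-\Pi_{\hat vc}|\le h .
\end{equation}
Such a discretization exists. First choose the classes by uniform continuity of $q$. Then cover by small balls the bounded set of vectors $(q_{abv},\Pi_{vc})_{a,b,c}$, $v\in I$. The partition may refine any given one, and $\mathcal V$ may contain any given finite set. We identify the class $a$ with $w_a$ when evaluating $\Phi$.

Suppose that a control depends on opinions only through their classes and that $\pi$ is carried by $\mathcal V$. Then the densities $\mu_a=\mu_{t,x}(I_a)$ solve
\begin{equation}\label{class}
\partial_t\mu_c+\nabla\cdot M_c-\Delta\mu_c=\sum_{a,b,v}Q_{abv}(\Pi_{vc}-\delta_{ac})+R_c,\qquad\mu_c(0)=\mu^0(\cdot\times I_c),
\end{equation}
with $M_a=f_a\mu_a$, $Q_{abv}=\kappa\alpha_{ab}\pi_{abv}\mu_a\mu_b$ and $R=0$. We call this the \emph{class system}. Such a control is \emph{simple} if $f_a,\alpha_{ab},\pi_{abv}$ are continuous on $D$ and $\alpha>0$; when $\beta=\infty$ we also require $\alpha\equiv1$. Let $V_s(\beta)$ be the infimum of $\J_\beta$ over simple controls.

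\begin{lem}\label{stab}
For bounded $f$ and $\alpha$, equation \eqref{boltz} has a unique solution $\mu$, and $\rho\le C(\|f\|_\infty,\rho^0,T)$. Let $\mu'\ge0$ have bounded spatial density and solve the same equation with an additional source $\nabla\cdot E+R$, where $E$ and $R$ are finite measures. Then
\[
\int_0^T\|\mu_t'-\mu_t\|\,dt\le C(\|E\|+\|R\|),
\]
where $C$ depends only on $\kappa$, $T$ and the bounds on $f,\alpha,\rho,\rho'$. The same holds for the class system.
\end{lem}

\begin{proof}
Collisions preserve $\rho$, so $\partial_t\rho+\nabla\cdot(\bar f\rho)=\Delta\rho$ with $|\bar f|\le\|f\|_\infty$. The operator $\nabla e^{t\Delta}$ has norm at most $Ct^{-1/2}$ on bounded functions and on measures. By Duhamel's formula this linear equation therefore has a unique solution, which is bounded.

On measures with bounded spatial density, the collision operator is Lipschitz in total variation. Apply Duhamel's formula to $\mu'-\mu$ and integrate against $e^{-\lambda t}$ with $\lambda$ large. This gives the estimate, and hence uniqueness. For existence, map a path with bounded $\rho$ to the law of the jump diffusion whose collision partners are drawn from that path. The same estimate shows that this map is a contraction.
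\end{proof}

\subsection{Approximation by simple controls}

For measures on $D$ we set
\[
\K(\mu,M)=\sum_a\int\Psi\Big(\frac{dM_a}{d\mu_a}\Big)d\mu_a,\qquad
\HH(Q|m)=\sum_{a,b}\int H\Big(\frac{dQ_{ab}}{dm_{ab}}\Big)dm_{ab}.
\]
Singular parts are charged through the recession function, so $\HH=\infty$ unless $Q\ll m$. Both functionals are convex, positively homogeneous and weakly lower semicontinuous in the pair of arguments \cite[Section 2.6]{AFP}. By Jensen's inequality they do not increase when the same Markov kernel is applied to both arguments. Moreover
\begin{equation}\label{dual}
\HH(Q|m)=\sup_{\lambda_{ab}\in C(D)}\ \sum_{a,b}\Big(\int\lambda_{ab}\,dQ_{ab}-\int(e^{\lambda_{ab}}-1)\,dm_{ab}\Big).
\end{equation}
Taking $\lambda=\pm1$ gives
\begin{equation}\label{mass}
\|Q\|\le\HH+(e-1)\|m\|,\qquad(1-e^{-1})\|m\|\le\HH+\|Q\| .
\end{equation}

\begin{defn}
Given an $h$-discretization, a \emph{plan} is a weak solution of \eqref{class} with the following properties: $\mu_t$ is a probability measure for almost every $t$; $M$, $R$ and $Q\ge0$ are finite measures; $\sum_cR_c=0$; and $Q_{ab}=\sum_vQ_{abv}$ is symmetric. If $\beta>0$, we also require $\rho\in L^2(D)$, and the plan includes symmetric functions $0\le m_{ab}\le\kappa\mu_a\mu_b$. The \emph{cost} and the \emph{defect} of the plan are
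\begin{gather*}
\mathcal C=\K(\mu,M)+\sum_{a,b,v}q_{abv}\|Q_{abv}\|+2\beta\HH(Q|m)+\Phi(\mu),\\
\mathfrak d=\|R\|+\|\kappa\mu\otimes\mu-m\|+h(1+\|Q\|).
\end{gather*}
The terms containing $m$ are omitted if $\beta=0$.
\end{defn}

The controls of a plan are unbounded, so Lemma \ref{stab} cannot remove its defect. We use instead the fact that the government can correct a wrong opinion at the next meeting, so that errors do not spread.

\begin{prop}\label{repair}
There is a concave modulus of continuity $\omega$, independent of the discretization, such that $V_s(\beta)\le\mathcal C+\omega(\mathfrak d)$ for every plan. In particular $V_s(\beta)=V(\beta)$.
\end{prop}

\begin{proof}
We may assume $\mathcal C<\infty$.

\step{Regularization}
Convolve the plan in space with $G_\delta$. Extend it to $t<0$ by $\mu=G_\delta*\mu^0$, $M=\nabla G_\delta*\mu^0$ and $Q=m=R=0$; the extension solves the equation in \eqref{class} on $(-\infty,T)$. Now convolve in time with a smooth kernel supported in $(0,\delta')$. Choose $\delta'\le\delta$ so small that negative times contribute at most $\delta$ to $\K$. We mark the resulting smooth functions with the superscript $\delta$.

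For $\theta\in(0,1)$ put
\[
\tilde\mu_a=(1-\theta)\mu_a^\delta+\frac1L\,e^{t\Delta}\big(\rho^0-(1-\theta)G_\delta*\rho^0\big),\qquad\tilde M=(1-\theta)M^\delta,\qquad\tilde m=\kappa\tilde\mu\otimes\tilde\mu .
\]
We let $\theta\to0$, with $\delta\le\theta$ so small that the last bracket is at least $\theta\min\rho^0/2$. Then $\tilde\mu$ is bounded above and below, and ${\bf d}_T(\tilde\mu,\mu)\to0$. Its initial datum has spatial marginal $\rho^0$ and tends in $L^1$ to that of \eqref{class}. Also $\K(\tilde\mu,\tilde M)\le\K(\mu,M)+\delta$.

If $\beta=0$, let $\tilde Q=(1-\theta)Q^\delta$. If $\beta>0$, fix $v_0\in\mathcal V$ and let
\[
\chi_{ab}=\min\{1,\tilde m_{ab}/m^\delta_{ab}\},\qquad
\tilde Q_{abv}=\chi_{ab}Q^\delta_{abv}+(\tilde m_{ab}-\chi_{ab}m^\delta_{ab})\,{\bf 1}_{v=v_0}.
\]
By subadditivity, $\HH(\tilde Q|\tilde m)\le\HH(Q^\delta|m^\delta)\le\HH(Q|m)$. Since $\rho\in L^2$, we have $\tilde m\to\kappa\mu\otimes\mu$ in $L^1$. Also $m^\delta\to m$ and $Q^\delta\to Q$ in $L^1$. Hence $\chi_{ab}\to1$ in measure on $\{m_{ab}>0\}$, and this set carries $Q_{ab}$. Therefore
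\[
\|\tilde Q-(1-\theta)Q^\delta\|\le\|\kappa\mu\otimes\mu-m\|+o(1).
\]
In both cases $(\tilde\mu,\tilde M,\tilde Q)$ solves the equation in \eqref{class} with a bounded remainder $\tilde R$ of zero sum. We have $\|\tilde R\|\le2\mathfrak d+o(1)$ and $h\|\tilde Q\|\le\mathfrak d+o(1)$, and the cost is at most $\mathcal C+\|q\|_\infty\mathfrak d+o(1)$.

\step{Removal of the remainder}
Consider a Markov process $(X,A,A')$, where $A$ is the planned class of an agent and $A'$ its true class. The position solves \eqref{sde} with drift $\tilde M_A/\tilde\mu_A$. There are two kinds of jumps:
\begin{itemize}
\item[--] at rate $\sum_b\tilde Q_{Abv}/\tilde\mu_A$ a collision occurs, and $A$ and $A'$ both jump to the same class $c$, chosen with probability $\Pi_{vc}$;
\item[--] at rate $\tilde R_A^-\tilde R_c^+/(\tilde\mu_A\sum_b\tilde R_b^+)$, with $0/0=0$, the variable $A$ alone jumps to $c$.
\end{itemize}
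Initially $(X,A)$ has law $\tilde\mu(0)$ and $(X,A')$ has the law prescribed in \eqref{class}, coupled so that $\PP(A\ne A')=o(1)$. By uniqueness for the linear forward equation, $(X,A)$ has density $\tilde\mu$ at all times.

Let $\zeta_{aa'}(t,x)=\PP(A'_t=a'\mid X_t=x,A_t=a)$. We project on the true class, in the spirit of \cite{Gyongy}:
\[
\hat\mu_{a'}=\sum_a\tilde\mu_a\zeta_{aa'},\qquad\hat M_{a'}=\sum_a\tilde M_a\zeta_{aa'},\qquad\hat Q_{a'b'v}=\sum_{a,b}\tilde Q_{abv}\zeta_{aa'}\zeta_{bb'} .
\]
The forward equation of $(X,A')$ says that $(\hat\mu,\hat M,\hat Q)$ solves \eqref{class} with $R=0$. The kernel $\zeta\otimes\zeta$ preserves symmetry and maps $\tilde m$ to $\kappa\hat\mu\otimes\hat\mu$. Thus $\K$ and $\HH$ do not increase. The corresponding controls $\hat f,\hat\alpha$ are averages of bounded functions, and $\hat\alpha\equiv1$ if $\beta=\infty$. Where $\hat\mu$ vanishes we take $\hat f=0$, $\hat\alpha=1$ and $\hat\pi=\delta_{v_0}$.

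A mismatch $A\ne A'$ is created only at time zero or by a jump of the second kind, and it is erased by the next collision. Hence $\|\tilde R\|+o(1)$ bounds both $\sup_t\PP(A_t\ne A_t')$ and the expected number of collisions entered with a mismatch. The latter equals
\[
\int_D\sum_{a\ne a'}\sum_b\tilde Q_{ab}\,\zeta_{aa'} .
\]
Since $\tilde Q_{ab}$ is symmetric, the same bound holds for the terms with $b\ne b'$. So the meeting cost increases by at most $2\|q\|_\infty\|\tilde R\|+o(1)$, and ${\bf d}_T(\hat\mu,\tilde\mu)\le2T\|\tilde R\|+o(1)$.

\step{Conclusion}
Approximate $(\hat f,\hat\alpha,\hat\pi)$ boundedly and almost everywhere by simple controls. By Lemma \ref{stab}, the solutions of the class systems converge to $\hat\mu$ in $L^1$ with a uniform bound, so their costs converge. Passing from classes back to opinions changes the meeting cost by at most $h\|\tilde Q\|+o(1)$, and the path by at most $Th$. Since $\Phi$ has a concave modulus of continuity, the first claim follows.

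Finally, take any solution of \eqref{boltz} with finite cost. If $\beta>0$, then $\rho\in L^2$, because $H(\alpha)+\alpha\ge1-e^{-1}$. Group opinions into classes and replace $v$ by $\hat v$. This gives a plan with $m=\kappa\mu\otimes\mu$ and $\|R\|\le h\|Q\|$. Its cost is at most $\J_\beta+o(1)$ as $h\to0$. Hence $V_s(\beta)\le V(\beta)$, and the converse is obvious.
\end{proof}

\section{Binary controlled dynamics}\label{sec3}

Fix $\eta\in(0,1)$. Choose $\ell=\ell_N$ and $\tau=\tau_N$ such that $1/\ell$ and $T/\tau$ are integers and
\[
N\ell^d\to\eta,\qquad\sqrt\tau/\ell\to\eta .
\]
Put $r=\eta\sqrt\tau$, and note that $\eps/r\to0$. We divide $\T^d$ into boxes of side $\ell$, and time into steps with endpoints $t_k=k\tau$. Two agents are \emph{partners} in step $k$ if, at time $t_k$, they are the only agents in their box and their distance is at least $r$. All estimates below hold for large $N$. Constants that depend on $\eta$ are written $C_\eta$, and the symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ at fixed $\eta$.

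\subsection{Contact probabilities}

Let $p(z)$ be the probability that two uncontrolled agents with initial displacement $z$ have a contact within time $\tau$.

\begin{lem}\label{hit}
Consider two agents with initial displacement $z$ and constant drifts bounded by $K$. For $\tau\le s\le T$, they have a contact within time $s$ with probability at most
\[
\bar p_s(z)=\frac{C_K}N\int_0^{2s}G_{4t+\eps^2}(z)\,dt .
\]
This function satisfies
\begin{equation}\label{pbar}
\begin{gathered}
\int\bar p_s\le\frac{Cs}N,\qquad\int\bar p_\tau(z)\Big({\bf 1}_{|z|<r}+\frac{|z|}\ell\Big)dz\le\frac{C\eta\tau}N,\\
\sup_{|z|\ge r}\bar p_\tau\le C_\eta\tau,\qquad\sup_{|z|\ge r}\bar p_T=o(1).
\end{gathered}
\end{equation}
Moreover, for a box $\Box$, every limit point $\kappa_\eta$ of
\[
\kappa_{N,\eta}=\frac N{\tau\ell^d}\iint_{\Box\times\Box}p(x-y)\,{\bf 1}_{|x-y|\ge r}\,dx\,dy
\]
lies in $[\kappa-C\eta,\kappa]$.
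\end{lem}

\begin{proof}
The displacement $Z$ has generator $2\Delta$ plus a constant drift. Let $\mathcal B$ be the ball of radius $\eps$ around $0$. Starting in $\mathcal B$, the expected time that $Z$ spends in $\mathcal B$ up to time $\tau$ is at least $c|\mathcal B|\int_{\eps^2}^\tau t^{-d/2}dt\ge c'N|\mathcal B|$. Starting from $z$, we have $\PP(Z_t\in\mathcal B)\le C_K|\mathcal B|G_{4t+\eps^2}(z)$. The strong Markov property at the first contact gives the bound $\bar p_s$.

The first line of \eqref{pbar} follows from $\int_{|z|<r}G_t\le Cr/\sqrt t$ and $\int|z|G_t\le C\sqrt t$. The second follows from $G_t(z)\le C|z|^{-d}$ and $\int_0^{9T}G_t(z)\,dt\le C|z|^{1-d}$, because $Nr^d$ has a positive limit.

The integral $\int p$ is the mean volume of the $\eps$-neighborhood of the path $Z([0,\tau])$. For Brownian motion on $\R^d$ with generator $\Delta$, the mean volume of the unit neighborhood up to time $t$ is asymptotic to ${\rm cap}(1)t$ if $d\ge3$, and to $4\pi t/\log t$ if $d=2$ \cite{Spitzer,Getoor}. Passing to the torus produces an error $O(e^{-c/\tau})$. By scaling, $\frac N\tau\int p\to\kappa$. Finally,
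\[
\kappa_{N,\eta}=\frac N\tau\int_{|z|\ge r}p(z)\prod_{l=1}^d(1-|z_l|/\ell)_+\,dz,
\]
and the last claim follows from \eqref{pbar}.
\end{proof}

\subsection{Finite horizon optimal control}

Let two agents have constant drifts $f_i,f_j$ during a step, and let $\alpha>0$. They may add controls $g_i,g_j$ at cost $\frac14\int(|g_i|^2+|g_j|^2)\,dt$, and they receive $\log\alpha$ if they have a contact. In the variable $z=x_i-x_j$ the Bellman equation is
\begin{equation}\label{HJB}
\partial_t\phi+2\Delta\phi+(f_i-f_j)\cdot\nabla\phi-2|\nabla\phi|^2=0\quad\text{for }|z|>\eps,
\end{equation}
with $\phi=-\log\alpha$ for $|z|=\eps$ and $\phi=0$ at the end of the step. Let $p_f(t,z)$ be the probability of a contact in the rest of the step when $g=0$. The solution of \eqref{HJB} and its feedback are
\begin{equation}\label{FH}
\phi=-\log\big(1+(\alpha-1)p_f\big),\qquad g_i=-g_j=-2\nabla\phi(t,X_i-X_j).
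\end{equation}
We switch $g$ off after the first contact of the step.

\begin{lem}\label{two}
Let two agents start a step with displacement $z$, where $|z|\ge r$, and let $\hat p$ be the probability of a contact during the step. Probabilities and expectations are conditional on the past.
\begin{itemize}
\item[(i)] Let $u=u'+u''$, where $u',u''$ are progressively measurable and $|u_i'|,|u_j'|\le K$. Then, uniformly for bounded $\lambda$,
\[
\lambda\hat p-(e^\lambda-1)p(z)\le\frac14\E\int(|u_i''|^2+|u_j''|^2)\,dt+O(\tau^{5/4}).
\]
\item[(ii)] Let $u=f+g$ with $g$ given by \eqref{FH}. Then, uniformly for bounded $f$ and $\log\alpha$,
\begin{gather*}
\hat p=\alpha p(z)+O(\tau^{5/4}),\qquad\E\int|g_i|\,dt=O(\tau^{5/4}),\\
\frac14\E\int(|g_i|^2+|g_j|^2)\,dt=H(\alpha)p(z)+O(\tau^{5/4}).
\end{gather*}
\end{itemize}
\end{lem}

\begin{proof}
If the drifts are bounded by $K$, the Girsanov density with respect to the driftless law is $1+O(\sqrt\tau)$ in $L^4$. By H\"older's inequality and \eqref{pbar}, the contact probability $p'$ then satisfies
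\begin{equation}\label{bdd}
|p'-p(z)|\le C\sqrt\tau\,p(z)^{3/4}=O(\tau^{5/4}).
\end{equation}

For (i) we may assume that the right-hand side is finite. Switching $u''$ off when its energy reaches a large level changes $\hat p$ arbitrarily little. We may therefore remove $u''$ by Girsanov's theorem. This gives a measure $\PP'$ under which the drift is $u'$, and the entropy of $\PP$ relative to $\PP'$ is $\frac14\E\int(|u_i''|^2+|u_j''|^2)\,dt$. By the entropy inequality, $\lambda\hat p$ is at most this entropy plus $\log(1+(e^\lambda-1)p')$. Now use \eqref{bdd}.

In (ii) the controlled pair is a Doob transform. Its law has the bounded density
\begin{equation}\label{doob}
\frac{1+(\alpha-1){\bf 1}_{\rm contact}}{1+(\alpha-1)p'}
\end{equation}
with respect to the law $\PP'$ with drifts $f_i,f_j$. Hence $\hat p=\alpha p'+O(\tau^2)$. The quadratic cost equals the relative entropy, which is $\hat p\log\alpha-\log(1+(\alpha-1)p')$. With \eqref{bdd} this proves the first and the last claims.

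Under $\PP'$, the process $Y_t=p_f(t,X_i-X_j)$, stopped at contact, is a martingale with terminal value ${\bf 1}_{\rm contact}$. Also $|g_i|\le C|\nabla p_f|$. The Burkholder and Doob inequalities give
\[
\E\int|g_i|\,dt\le C\sqrt\tau\,\E'\langle Y\rangle^{1/2}\le C\sqrt\tau\,\|{\bf 1}_{\rm contact}\|_{L^{4/3}(\PP')}=O(\tau^{5/4}).\qedhere
\]
\end{proof}

The following strategy combines a pairing step, as in Monte Carlo methods for kinetic equations, with a finite horizon binary feedback, as in \cite{ACFK}.

\medskip
\noindent{\bf Algorithm 1} (\emph{Boltzmann--Bellman strategy}). Given a simple control $(f,\alpha,\pi)$ and $\eta$, do the following in each step $k$.
\begin{enumerate}
\item[a.] Give each agent the constant drift $f_i=f(t_k,X_i(t_k),W_i(t_k))$.
\item[b.] For each pair of partners, evaluate $\alpha$ and $\pi$ at time $t_k$, at the center of their box and at their opinions at time $t_k$. Add the feedback \eqref{FH} to their drifts.
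\item[c.] If two partners meet, draw their targets from $\pi$. At any other meeting use a fixed target.
\end{enumerate}
The strategy is constructed step by step through the change of measure \eqref{doob}.

\section{Boltzmann description of controlled agents}\label{sec4}

In Lemmas \ref{stray} and \ref{chaos} we consider a sequence of strategies of bounded energy, that is,
\begin{equation}\label{energy}
\sup_N\frac1N\,\E\sum_i\int_0^T|u_i|^2dt<\infty .
\end{equation}
Let $\W$ be the law of $N$ independent uncontrolled paths with uniform initial positions. A drift $u$ in \eqref{sde} contributes at most $\frac14\E\int|u|^2dt$ to the relative entropy of the path law; this is F\"ollmer's bound, see \cite{Lehec}. With (c), it follows that every functional $Y$ of the paths satisfies
\begin{equation}\label{ent}
\E Y\le C_0N+\log\E_\W e^Y .
\end{equation}

\subsection{Reduction to partners}

Call a contact \emph{stray} if the two agents are not partners in the current step. Contacts at time zero are stray. Let $S$ be the set of agents who have a stray contact. Let $n_k$ be the number of pairs of partners that have a contact in step $k$. Let $n_{\rm rep}$ count, over all $k$, those among them that had already met before $t_k$.

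\begin{lem}\label{stray}
Assume \eqref{energy}.
\begin{itemize}
\item[(i)] If the strategies do not depend on $\eta$, then $\lim_{\eta\to0}\limsup_N\E|S|/N=0$.
\item[(ii)] For fixed $\eta$ we have $\E\sum_kn_k=O(N)$, $\E\sum_kn_k^2=o(N^2)$ and $\E\, n_{\rm rep}=o(N)$.
\end{itemize}
\end{lem}

\begin{proof}
\step{Small sets}
Suppose that path functionals $Y_A\ge0$, indexed by the sets $A$ of agents, satisfy $\E_\W e^{\lambda Y_A}\le e^{C_\lambda|A|}$ for all $\lambda>0$. Apply \eqref{ent} to $\max_A(\lambda Y_A-C_\lambda|A|)$, which is a maximum of $2^N$ terms. For every random set $S_0$ we obtain
\begin{equation}\label{small}
\lambda\,\E Y_{S_0}\le C_\lambda\E|S_0|+(C_0+1)N .
\end{equation}

\step{Neighbors}
Let $\partial A$ be the set of agents outside $A$ who have a contact with a member of $A$. We claim that \eqref{small} holds for $Y_A=|\partial A|$, with constants independent of $\eta$.

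Let $\mathsf v_t$ be $N$ times the volume of the $\eps$-neighborhood of an uncontrolled displacement path up to time $t$. This process is continuous and subadditive under time shifts. Also $\mathsf v_0\to0$, and $\E\mathsf v_t\le Ct$ for $t\ge\tau$ by \eqref{pbar}. The strong Markov property gives $\PP(\mathsf v_t\ge n)\le(Ct)^n$. Dividing $[0,T]$ into short intervals, we see that all exponential moments of $\mathsf v_T$ are bounded for large $N$.

Let $\xi_i/N$ be the $\W$-probability, given the path $X_i$, that another fixed agent has a contact with $i$. The variable $\xi_i$ is a conditional expectation of a copy of $\mathsf v_T$, so it obeys the same moment bounds. Given the paths in $A$, the other agents are independent. Hence
\[
\E_\W e^{\lambda|\partial A|}\le\E_\W\exp\Big(e^\lambda\sum_{i\in A}\xi_i\Big)\le e^{C_\lambda|A|}.
\]

\step{Stray contacts}
For a set $A$, join $i,j\notin A$ by an edge if they have a contact in a step at whose beginning one of the following holds: they are in different boxes, their distance is less than $r$, or their box contains a member of $A$. The boxes occupied by $A$ have total volume at most $N\ell^d\le2\eta$. By stationarity and \eqref{pbar}, each edge has $\W$-probability at most $C\eta/N$, given the paths in $A$. Disjoint edges are conditionally independent. The largest number $\nu_A$ of disjoint edges therefore satisfies
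\begin{equation}\label{match}
\E_\W e^{\lambda\nu_A}\le\sum_{n\ge0}e^{\lambda n}\frac{N^{2n}}{n!}\Big(\frac{C\eta}N\Big)^n=\exp(Ce^\lambda\eta N).
\end{equation}

Take a maximal family of disjoint pairs that have a stray contact. Let $\nu$ be its size and $S_0$ the set of its members. For each pair that is stray only because of a third agent, select one such agent. If $A$ is chosen uniformly at random, each pair of the family is an edge with probability at least $1/8$. Thus $\nu\le8\max_A\nu_A$. By \eqref{ent} and \eqref{match},
\[
\lambda\,\E|S_0|\le16\,(C_0+1+Ce^\lambda\eta)N .
\]
So $\limsup_N\E|S_0|/N\to0$ as $\eta\to0$. By maximality $S\subset S_0\cup\partial S_0$, and (i) follows from \eqref{small}.

\step{Contacts of partners}
Let $n(A)$ count, over all steps, the pairs of partners that have a contact and a member in $A$. Under $\W$, given the past, the pairs of partners of a step have contacts independently, each with probability at most $C_\eta\tau$. Therefore $\E_\W e^{\lambda n(A)}\le\exp(C_\eta Te^\lambda|A|)$. By \eqref{ent} this gives the first claim in (ii). It also gives \eqref{small} for $Y_A=n(A)$.

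For $\varsigma>0$, the conditional $\W$-expectation of $\exp(\lambda(n_k-\varsigma N)_+)$ is at most $1+\exp(-\lambda\varsigma N+C_\eta e^\lambda\tau N)$. The product of these bounds over all steps tends to $1$. As $\lambda$ is arbitrary, \eqref{ent} yields $\E\sum_k(n_k-\varsigma N)_+=o(N)$. The second claim follows from $n_k^2\le N(n_k-\varsigma N)_++\varsigma Nn_k$.

Finally, join two agents if they have a contact, later reach a distance at least $r$, and then have another contact. By \eqref{pbar} this has $\W$-probability $o(1/N)$. As in \eqref{match}, the set $S_1$ of members of a maximal family of disjoint edges satisfies $\E|S_1|=o(N)$. Since $n_{\rm rep}\le n(S_1)$, the last claim follows from \eqref{small}.
\end{proof}

\subsection{Molecular chaos}

A \emph{labeling} is a family of adapted right-continuous processes $A_i$, with values in a fixed finite set, whose expected total number of jumps is $O(N)$. We set
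\[
\mu^N_{a,t}=\frac1N\sum_i{\bf 1}_{A_i(t)=a}\,\delta_{X_i(t)},\qquad M^N_a=\frac1N\sum_i{\bf 1}_{A_i(t)=a}\,u_i\,\delta_{X_i(t)}\,dt .
\]
Suppose that $\frac1N\E\sum_i\int|u_i|\,dt$ is bounded. By It\^o's formula, the integral of a smooth function against $\mu^N_{a,t}$ is a process of bounded expected variation plus a martingale of variance $O(1/N)$. By Helly's theorem these paths are tight for ${\bf d}_T$. Random measures on $D$ with bounded expected mass are tight for weak convergence.

By a \emph{limit} we mean a joint limit in law, along a subsequence, of countably many such variables and of their masses. We realize it almost surely by Skorokhod's theorem, and we arrange that $\kappa_{N,\eta}\to\kappa_\eta$. In any limit, $\partial_t\mu_a+\nabla\cdot M_a-\Delta\mu_a$ is the limit of the signed empirical measure of the jumps of ${\bf 1}_{A_i=a}$.

Let $x_{ij}$ be the center of the box of two partners. Summing over ordered pairs, we define
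\[
m^N_{ab}=\frac1N\sum_k\ \sum_{(i,j)\text{ partners}}{\bf 1}_{A_i(t_k)=a,\,A_j(t_k)=b}\ p\big(X_i(t_k)-X_j(t_k)\big)\,\delta_{(t_k,x_{ij})}.
\]
By \eqref{pbar}, $\|m^N\|\le C_\eta$. Define $\Gamma^N$ in the same way, with $p$ replaced by the indicator of a contact in step $k$. Define $\hat\Gamma^N$ with $p$ replaced by the conditional probability $\hat p$ of that contact. Tested against a bounded function, $\Gamma^N-\hat\Gamma^N$ is a martingale of variance at most $CN^{-2}\E\sum_kn_k^2$. Under \eqref{energy}, Lemma \ref{stray} shows that $\Gamma^N$ and $\hat\Gamma^N$ have the same limit $\Gamma$.

Under \eqref{energy} we may also move each atom of $\Gamma^N$ to the actual time and place of the contact. Indeed, for fixed $\varsigma>0$, the expected number of pairs $(i,k)$ such that agent $i$ moves by more than $\varsigma$ in step $k$ is $O(N\tau)$.

\begin{lem}\label{chaos}
Assume \eqref{energy}. In every limit, $\mu$ almost surely has a density and
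\[
m_{ab}=\kappa_\eta\,e^{-\eta\rho}\,\mu_a\mu_b .
\]
If $d=2$, then $\E\int_D\rho^2$ is bounded in terms of $T$, $\rho^0$ and \eqref{energy}.
\end{lem}

\begin{proof}
\step{Densities}
With $\bar M=\sum_aM_a$ we have $\partial_t\rho+\nabla\cdot\bar M=\Delta\rho$. By lower semicontinuity, $\E\int|\bar M|^2/\rho$ is bounded by \eqref{energy}. For $\rho^\delta=G_\delta*\rho$, the entropy identity and the Young and Jensen inequalities give
\[
\int\rho^\delta_t\log\rho^\delta_t+\frac12\int_0^t\!\!\int\frac{|\nabla\rho^\delta|^2}{\rho^\delta}\le\int\rho^0\log\rho^0+\frac12\int_D\frac{|\bar M|^2}\rho .
\]
Hence $\rho_t$ has a density. For $d=2$, the embedding $W^{1,1}\subset L^2$ gives $\int(\rho^\delta)^2\le C(1+\int|\nabla\rho^\delta|^2/\rho^\delta)$, which proves the last claim.

\step{Replacement}
As in hydrodynamic limits \cite{GPV}, we replace a local average by a function of the density. The tool is Marton's link between entropy and concentration \cite{Marton}.

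Fix $\varphi\in C(D)$ and write $\int\varphi\,dm^N_{ab}=\int_0^TF_t\,dt$. Here $F_t$, for $t\in[t_k,t_{k+1})$, is the contribution of step $k$ divided by $\tau$. We have $|F_t|\le C_\eta$. Changing the position or the label of one agent affects at most two boxes, so it changes $F_t$ by at most $C_\eta/N$.

Fix $\delta>0$. For $t\ge\delta$, let $F_t'$ be $F_t$ computed with the labels at time $t-\delta$. The bound on the number of jumps gives $\E\int_\delta^T|F_t-F_t'|\,dt\le C_\eta\delta$.

Let $\bar F_t$ be the mean that $F'_t$ would have if the agents moved without control after time $t-\delta$. For that product law, the bounded differences inequality \cite{McD} bounds the expectation of $\exp(\lambda N|F'_t-\bar F_t|)$ by $2\exp(C_\eta\lambda^2N)$. Apply the entropy inequality, conditionally on the past at time $t-\delta$, and optimize in $\lambda$. We obtain
\[
\E|F_t'-\bar F_t|\le C_\eta\Big(\frac1N+\frac1N\E\sum_i\int_{t-\delta}^t|u_i|^2ds\Big)^{1/2}.
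\]
By \eqref{energy}, the time integral of the right-hand side is at most $C_\eta\sqrt\delta+o(1)$.

It remains to compute $\bar F_t$. Let $\gamma_i=G_{t_k-t+\delta}(\cdot-X_i(t-\delta))$. The probability that no agent other than $i,j$ lies in a box $\Box$ is $\prod_{l\ne i,j}(1-\int_\Box\gamma_l)$. For fixed $\delta$ the functions $\gamma_i$ are uniformly bounded and equicontinuous, and $N\ell^d\to\eta$. Summing over pairs and boxes, we get, uniformly in the configuration,
\[
\bar F_t=\kappa_{N,\eta}\int\varphi(t,x)\,(G_\delta*\mu^N_{a,t-\delta})\,(G_\delta*\mu^N_{b,t-\delta})\,\exp\big(-\eta\,G_\delta*\rho^N_{t-\delta}\big)\,dx+o(1).
\]
The integrand is a bounded continuous function of the smoothed densities. Let $N\to\infty$ and then $\delta\to0$. Since $G_\delta*\mu_{\cdot-\delta}\to\mu$ in $L^1$, the formula for $m$ follows.
\end{proof}

\section{Hierarchy of controls in the Boltzmann--Grad limit}\label{sec5}

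\subsection{The limit of the optimal control problem}

\begin{thm}\label{main}
Let $d\ge2$ and $T>0$, and assume \eqref{BG} and {\rm(a)--(e)}.
\begin{itemize}
\item[(i)] The optimal values converge: $\lim_{N\to\infty}V_N=V(\beta)$.
\item[(ii)] For every simple control, with solution $\mu$ and cost $\J_\beta$, Algorithm 1 satisfies
\[
\limsup_{\eta\to0}\limsup_{N\to\infty}\J_N\le\J_\beta,\qquad\lim_{\eta\to0}\limsup_{N\to\infty}\E\,{\bf d}_T(\mu^N,\mu)=0 .
\]
Consequently, if the simple control and $\eta$ are chosen suitably in terms of $N$, Algorithm 1 is asymptotically optimal among all strategies.
\item[(iii)] If a sequence of strategies satisfies
\begin{equation}\label{UI}
\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\E\sum_i\int_0^T|u_i|^2\,{\bf 1}_{|u_i|>K}\,dt=0,
\end{equation}
then $\liminf_N\J_N\ge V(\infty)$. This bound is approached arbitrarily closely by sequences with uniformly bounded $u_i$.
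\end{itemize}
\end{thm}

\begin{proof}
For the lower bounds, take a sequence of strategies and pass to a subsequence along which $\J_N$ tends to its lower limit $\J_*$. We may assume $\J_*<\infty$. Fix an $h$-discretization.

\step{Lower bound for $\beta=0$}
Here $\min q>0$, so the expected number of meetings is $O(N)$. The classes of the opinions therefore form a labeling. Also $\Psi(u)\ge c|u|-C$. Record each meeting once for each participant, with weight $1/N$, according to the two classes and the rounded target $\hat v$. This defines measures $Q^N_{abv}$.

The differences between the outcomes of the meetings and their conditional means form a martingale of variance $O(1/N)$. By \eqref{disc}, every limit is thus a plan with $\|R\|\le h\|Q\|$, and $\E\|Q\|\le C$. Lower semicontinuity gives $\E\,\mathcal C\le\J_*+o(1)$ as $h\to0$. By Proposition \ref{repair} and Jensen's inequality, $V(0)\le\E\,\mathcal C+\omega(\E\mathfrak d)$. Letting $h\to0$ we obtain $V(0)\le\J_*$.

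\step{Splitting of the steering cost}
Now let $\beta>0$, or let \eqref{UI} hold. In either case \eqref{energy} holds for large $N$. Label each agent by the class of its opinion until its first meeting with a non-partner, and by a symbol $\dagger$ from then on. By Lemma \ref{stray}(ii) this is a labeling.

Write $u_i'=u_i{\bf 1}_{|u_i|\le K}$ and $u_i''=u_i-u_i'$, and define $M^{N,K}$ as $M^N$ with $u'$ in place of $u$. We take a limit jointly for all $K$ and $1/\eta$ in $\{2,4,8,\dots\}$. The limit density $\rho$ does not depend on $\eta$.

Let $\lambda_{ab}=\lambda_{ba}$ be continuous. Sum Lemma \ref{two}(i) over all steps and all ordered pairs of partners. Almost surely,
\[
\sum_{a,b}\Big(\int\lambda_{ab}\,d\hat\Gamma^N_{ab}-\int(e^{\lambda_{ab}}-1)\,dm^N_{ab}\Big)\le\frac1{2N}\sum_{k,i}\E\Big[\int_{t_k}^{t_{k+1}}|u_i''|^2dt\,\Big|\,\mathcal F_{t_k}\Big]+O(\tau^{1/4}),
\]
where $\mathcal F$ is the filtration of the strategy. Take the maximum over finitely many $\lambda$, including $\lambda=0$, and apply Fatou's lemma. Since $\Gamma$ and $m$ are symmetric, a countable family of symmetric $\lambda$ suffices in \eqref{dual}. Hence
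\begin{equation}\label{key}
2\,\E\,\HH(\Gamma|m)\le\liminf_N\frac1N\E\sum_i\int_0^T|u_i|^2\,{\bf 1}_{|u_i|>K}\,dt\qquad\text{for every }K .
\end{equation}
In particular $\E\HH(\Gamma|m)$ is bounded independently of $\eta$ and $h$, and it vanishes under \eqref{UI}.

We have $\Psi(u_i)\ge\Psi(u_i')+\beta_K|u_i''|^2$, where $\beta_K=\inf_{|u|>K}\Psi(u)/|u|^2$ increases to $\beta$. Also $\E\|M-M^K\|\le C/K$. Use the lower semicontinuity of $\K$, first as $N\to\infty$ and then as $K\to\infty$, together with \eqref{key}. This gives
\begin{equation}\label{split}
\E\big[\K(\mu,M)+2\beta\HH(\Gamma|m)\big]\le\liminf_N\frac1N\E\sum_i\int_0^T\Psi(u_i)\,dt .
\end{equation}
Under \eqref{UI} the same holds with $\beta$ replaced by $\infty$.

\step{The agents labeled $\dagger$}
We first show that $\E\int_D\rho^2\le C$, with $C$ independent of $h$. For $d=2$ this is part of Lemma \ref{chaos}. If $\min q>0$, the expected number of meetings is at most $CN$. Since $\E\,n_{\rm rep}=o(N)$, we get $\E\|\Gamma\|\le C$ uniformly in $\eta$. By \eqref{mass} and Lemma \ref{chaos}, $\kappa_\eta\E\int\rho^2e^{-\eta\rho}\le C$, and we let $\eta\to0$. In both cases \eqref{mass} now gives $\E\|\Gamma\|\le C$.

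By Lemma \ref{stray}(i), $\E\int_D\mu_\dagger\to0$ as $\eta\to0$. Since $\mu_\dagger\le\rho$, dominated convergence gives $\E\int_D\rho\mu_\dagger\to0$. By \eqref{dual}, for every $\lambda>0$,
\[
\lambda\sum_b\|\Gamma_{\dagger b}\|\le\HH(\Gamma|m)+e^\lambda\kappa\int_D\rho\mu_\dagger .
\]
Hence $\E\sum_b\|\Gamma_{\dagger b}\|\to0$ as $\eta\to0$.

\step{Lower bound for $\beta>0$ and under \eqref{UI}}
For $a,b\ne\dagger$, let $Q^N_{abv}$ be the part of $\Gamma^N_{ab}$ coming from meetings at which the first agent has rounded target $v$. Since $\E\,n_{\rm rep}=o(N)$, the limit satisfies $Q_{ab}=\Gamma_{ab}$.

Merge the label $\dagger$ with the class $1$, and call the result $(\mu',M')$. Apart from a vanishing martingale and the rounding of targets, $Q^N$ accounts for all jumps of labels with the following exceptions:
\begin{itemize}
\item[--] jumps to $\dagger$, of which there are at most $|S|$;
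\item[--] meetings of partners, one of whom becomes $\dagger$ during the same step, of which there are at most $|S|$;
\item[--] meetings of partners, one of whom is $\dagger$ at the beginning of the step, of which there are at most $N\sum_b\|\Gamma^N_{\dagger b}\|$.
\end{itemize}
Each exception contributes to the remainder atoms of size at most $C/N$ and of zero sum over the classes. Thus $(\mu',M',Q,m)$, with $m$ restricted to $a,b\ne\dagger$, is almost surely a plan, and $\limsup_{\eta\to0}\E\|R\|\le Ch$. Moreover
\[
\|\kappa\mu'\otimes\mu'-m\|\le2\kappa\int_D\rho\mu_\dagger+\int_D(\kappa-\kappa_\eta e^{-\eta\rho})\rho^2,
\]
and the expectation of the right-hand side tends to zero with $\eta$. So $\limsup_{\eta\to0}\E\mathfrak d\le Ch$.

Since $q\ge0$, the meeting cost of $Q^N$ is at most the true meeting cost plus $h\|Q^N\|$. The empirical path of the merged labels is within $T(h+2|S|/N)$ of the true empirical path. Together with \eqref{split}, this gives $\E\,\mathcal C\le\J_*+o(1)$ as $\eta\to0$ and then $h\to0$. Proposition \ref{repair} yields $V(\beta)\le\J_*$. Under \eqref{UI} it yields $V(\infty)\le\J_*$.

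\step{Stray meetings in Algorithm 1}
We turn to (ii). By Lemma \ref{two}(ii), Algorithm 1 satisfies \eqref{energy} for each $\eta$. Since every meeting has to be paid for, we also need to bound the number of stray meetings.

Let $Y_k\in\T^{3d}$ be the positions of three given agents at time $t_k$. Given the past, the law of their motion in step $k$ has a bounded density with respect to independent motions with constant bounded drifts. By \eqref{doob}, this density is within $C_\eta\tau^{3/4}\le\sqrt\tau$ of $1$ in $L^{4/3}$. The density of the drifted motions with respect to driftless ones is within $C\sqrt\tau$ of $1$ in $L^2$.

Let $\Xi$ be the Gaussian increment over one step, with or without these drifts. For $s\ge\tau$, the bound $|\nabla G_s|\le Cs^{-1/2}G_{2s}$ implies
\[
\|G_s(y+\Xi)-G_s(y)\|_{L^4}\le C\sqrt{\tau/s}\;G_{Cs}(y),\qquad C\ge1 .
\]
Put $\sigma_k=\sup_z\E\,G_\tau(Y_k-z)$. By H\"older's inequality and the semigroup property,
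\[
\E\,G_s(Y_{k+1}-z)\le\E\,G_{s+\tau}(Y_k-z)+C\tau s^{-1/2}\sigma_k .
\]
Summing with $s=t_n-t_k$ gives
\[
\sigma_n\le\|\rho^0\|_\infty^3+C\sum_{k<n}\tau\,(t_n-t_k)^{-1/2}\sigma_k .
\]
By Gronwall's lemma $\sigma_n\le C$, where $C$ does not depend on $\eta$. The conditional density of $Y_{k+1}$ is at most $CG_{2\tau}(\cdot-Y_k)$, so each $Y_k$ has a density bounded by $C$.

Given the past, two agents have a contact in step $k$ with probability at most $C\bar p_\tau(X_i-X_j)$. If they are not partners, then they are closer than $r$, or in different boxes, or a third agent is in their box. By the density bound and \eqref{pbar}, the expected number of stray meetings is at most
\begin{equation}\label{few}
CN^2\,\frac T\tau\int\bar p_\tau(z)\Big({\bf 1}_{|z|<r}+\frac{|z|}\ell+N\ell^d\Big)dz\le C\eta N .
\end{equation}

\step{Upper bound}
Take an $h$-discretization that refines the one of the simple control, and label the agents by their classes. This is a labeling by \eqref{few} and Lemma \ref{stray}(ii). By Lemma \ref{two}(ii),
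\[
\frac1N\E\sum_i\int_0^T|g_i|\,dt\to0,\qquad\frac1N\E\sum_i\int_0^T|g_i|^2dt=2\,\E\sum_{a,b}\int H(\alpha_{ab})\,dm^N_{ab}+o(1),
\]
and $\|\hat\Gamma^N-\alpha m^N\|\to0$. Repeated contacts are negligible, and the draws of targets and outcomes produce vanishing martingales. Hence every limit $\mu^\eta$ solves \eqref{class} with
\[
M_a=f_a\mu^\eta_a,\qquad Q_{abv}=\alpha_{ab}\pi_{abv}m_{ab},\qquad\sum_cR_c=0,\qquad\E\|R\|\le C\eta .
\]
As in Lemma \ref{stab}, its spatial density is bounded independently of $\eta$. Lemma \ref{chaos} then gives $\|m-\kappa\mu^\eta\otimes\mu^\eta\|\le C\eta$. By Lemma \ref{stab}, $\E\sum_a\|\mu^\eta_a-\mu_a\|_{L^1(D)}\le C\eta$.

If $\beta=\infty$, then $g=0$. Otherwise, for bounded $f$ and any $\varsigma>0$,
\[
\Psi(f+g)\le\Psi(f)+(\beta+\varsigma)|g|^2+C_\varsigma|g| .
\]
So, along the subsequence, the expected steering and meeting costs are asymptotically at most
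\[
\E\int_D\Big(\sum_a\Psi(f_a)\mu_a^\eta+\sum_{a,b}\Big[2\beta H(\alpha_{ab})+\alpha_{ab}\sum_v\pi_{abv}(q_{abv}+h)\Big]m_{ab}\Big)+C\eta .
\]
Replacing opinions by classes moves a path by at most $Th$. Letting $\eta\to0$ and then $h\to0$ proves both limits in (ii).

Since $V_s=V$, a diagonal argument now completes (i) and (ii). For $\alpha\equiv1$, Algorithm 1 has uniformly bounded steering. Since $V_s(\infty)=V(\infty)$, this completes (iii).
\end{proof}

\begin{remark}
The theorem also describes trajectories. Let $\mathcal O_\delta$ be the set of paths of solutions with $\J_\beta\le V(\beta)+\delta$. Replacing $\Phi$ by $\Phi-\delta\min\{1,{\bf d}_T(\cdot,\mathcal O_\delta)\}$ does not change $V(\beta)$. By (i), every asymptotically optimal sequence of strategies therefore satisfies ${\bf d}_T(\mu^N,\mathcal O_\delta)\to0$ in probability, for each $\delta>0$.
\end{remark}

\subsection{Opinion formation}

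We return to \eqref{rule}. Let $I=[-1,1]$ and $w_d\in I$. Let $P$ be continuous and such that $w+\vartheta P(w,w')(w'-w)\in I$ for all $w,w'\in I$. Let $\Pi(v,\cdot)$ be the law of the projection of $v+\sqrt{2\vartheta}\,\xi$ on $I$. For $\gamma>0$ and $q_0\ge0$ we take
\[
q=q_0+\frac\gamma2U^2,\qquad U=\frac{v-w}\vartheta-P(w,w')(w'-w),\qquad\Phi(\mu)=\frac12\int_0^T\!\!\int|w-w_d|^2d\mu_t\,dt .
\]
Theorem \ref{main} applies if $q_0>0$. It also applies if $q_0=0$, $d=2$ and $\beta>0$.

\begin{cor}\label{gap}
In this model let $q_0>0$ and $\beta<\infty$. Put $c_0=q_0-2\beta(1-e^{-q_0/(2\beta)})>0$, with $c_0=q_0$ if $\beta=0$. Then every sequence of strategies satisfying \eqref{UI} obeys
\[
\liminf_{N\to\infty}\,(\J_N-V_N)\ge\frac{c_0\kappa}2\min\Big\{T,\frac{c_0}8\Big\}.
\]
This covers all uniformly bounded feedbacks $u_i=f_N(t,X_i,W_i,\mu^N_t)$, with any choice of targets.
\end{cor}

\begin{proof}
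By Theorem \ref{main} it suffices to bound $V(\infty)-V(\beta)$ from below. Take a simple control with $\alpha\equiv1$. Let $s=\min\{T,c_0/8\}$ and $\Lambda=\kappa\int_{T-s}^T\!\int\rho^2$, so that $\Lambda\ge\kappa s$.

On $[T-s,T]$ change the control as follows. Replace $f$ by its average over the opinions at $(t,x)$, set $U=0$, and set $\alpha=e^{-q_0/(2\beta)}$, or $\alpha=0$ if $\beta=0$. By Lemma \ref{stab} the new control has a solution. Its spatial density is still $\rho$, and by Jensen's inequality the steering cost does not increase.

On this interval the old meeting cost is at least $q_0\Lambda$. The new meeting and entropy costs add up to $(\alpha q_0+2\beta H(\alpha))\Lambda=(q_0-c_0)\Lambda$. For either solution, $\frac12\int|w-w_d|^2d\mu_t$ changes only through collisions, and by at most $2\Lambda$ on the interval. So $\Phi$ increases by at most $4s\Lambda\le c_0\Lambda/2$. The total cost therefore decreases by at least $c_0\kappa s/2$. We conclude by taking the infimum over simple controls with $\alpha\equiv1$.
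\end{proof}

\paragraph{Concluding remarks.}
Under assumptions (a)--(e), the controlled Boltzmann equation gives the exact limit of the centralized problem, provided that the collision frequency is included among the controls. Feedbacks involving three or more agents bring no further gain. The two-agent problem does not act alone, because its reward $\log\alpha$ is set by the problem for the whole population.

These results concern the dilute scaling \eqref{BG}. They do not estimate the gap between the two controls that \cite{ACFK} compares in the mean field scaling. Proposition \ref{repair} uses that every target is available at every meeting. We leave open the case of constrained opinion controls, and the case $\min q=0$ when $d\ge3$ or $\beta=0$.

\begin{thebibliography}{99}\small
\bibitem{ACFK} G. Albi, Y.-P. Choi, M. Fornasier, D. Kalise, Mean field control hierarchy, \emph{Appl. Math. Optim.} 76 (2017); arXiv:1608.01728.
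\bibitem{AFK} G. Albi, M. Fornasier, D. Kalise, A Boltzmann approach to mean-field sparse feedback control, arXiv:1611.03988.
\bibitem{AHP} G. Albi, M. Herty, L. Pareschi, Kinetic description of optimal control problems and applications to opinion consensus, \emph{Commun. Math. Sci.} 13 (2015).
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{BGSS} T. Bodineau, I. Gallagher, L. Saint-Raymond, S. Simonella, Fluctuation theory in the Boltzmann--Grad limit, arXiv:2004.00311.
\bibitem{CJMS} P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, P. E. Souganidis, Sharp convergence rates for mean field control in the region of strong regularity, arXiv:2312.11373.
\bibitem{Djete} M. F. Djete, A non-exchangeable mean field control problem with controlled interactions, arXiv:2511.00288.
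\bibitem{FS} M. Fornasier, F. Solombrino, Mean-field optimal control, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014).
\bibitem{Getoor} R. K. Getoor, Some asymptotic formulas involving capacity, \emph{Z. Wahrsch. Verw. Gebiete} 4 (1965).
\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan, Nonlinear diffusion limit for a system with nearest neighbor interactions, \emph{Comm. Math. Phys.} 118 (1988).
\bibitem{Gyongy} I. Gy\"ongy, Mimicking the one-dimensional marginal distributions of processes having an It\^o differential, \emph{Probab. Theory Related Fields} 71 (1986).
\bibitem{HR} A. Hammond, F. Rezakhanlou, The kinetic limit of a system of coagulating Brownian particles, \emph{Arch. Ration. Mech. Anal.} 185 (2007).
\bibitem{Heydecker} D. Heydecker, Large deviations of Kac's conservative particle system and energy non-conserving solutions to the Boltzmann equation: a counterexample to the predicted rate function, arXiv:2103.14550.
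\bibitem{Lacker} D. Lacker, Limit theory for controlled McKean--Vlasov dynamics, \emph{SIAM J. Control Optim.} 55 (2017).
\bibitem{LN} R. Lang, X.-X. Nguyen, Smoluchowski's theory of coagulation in colloids holds rigorously in the Boltzmann--Grad limit, \emph{Z. Wahrsch. Verw. Gebiete} 54 (1980).
\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{Leonard} C. L\'eonard, On large deviations for particle systems associated with spatially homogeneous Boltzmann type equations, \emph{Probab. Theory Related Fields} 101 (1995).
\bibitem{LSY} E. H. Lieb, R. Seiringer, J. Yngvason, Bosons in a trap: a rigorous derivation of the Gross--Pitaevskii energy functional, \emph{Phys. Rev. A} 61 (2000).
\bibitem{Marton} K. Marton, A simple proof of the blowing-up lemma, \emph{IEEE Trans. Inform. Theory} 32 (1986).
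\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{Munoz} S. Munoz, The optimal rate of convergence in mean field control via recoupled shadow flows, arXiv:2607.11062.
\bibitem{Rez} F. Rezakhanlou, Large deviations from a kinetic limit, \emph{Ann. Probab.} 26 (1998).
\bibitem{Spitzer} F. Spitzer, Electrostatic capacity, heat flow, and Brownian motion, \emph{Z. Wahrsch. Verw. Gebiete} 3 (1964).
\bibitem{Sznitman} A.-S. Sznitman, Propagation of chaos for a system of annihilating Brownian spheres, \emph{Comm. Pure Appl. Math.} 40 (1987).
\bibitem{Toscani} G. Toscani, Kinetic models of opinion formation, \emph{Commun. Math. Sci.} 4 (2006).
\end{thebibliography}
\end{document}
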